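\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,paralist,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{The Moment Threshold for Supermartingale Maps of\\ Multidimensional Loops with Bounded Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The supermartingale maps of Huang, Fu and Chatterjee certify almost-sure termination by a non-negative supermartingale whose expected absolute change is bounded away from zero. We ask which loops have such a map. We consider integer loops with an arbitrary guard whose body adds an independent, finitely supported, mean-zero increment spanning $d\ge2$ dimensions. First, we prove that a map exists if, for some $\alpha>1-1/d$, the termination time has a finite moment of order $\alpha$ from every initial valuation. The general sufficient condition known before was a finite mean. Second, we prove that $1-1/d$ cannot be lowered for any such increment: for a suitable guard, all moments of smaller order are finite and no map exists. Finally, we show that for $d\ge3$ no single moment guarantees a difference-bounded map, and that the threshold becomes $1$ if the increment has non-zero mean. Moments of order exactly $1-1/d$ are left open.
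\end{abstract}

\section{Introduction}

\noindent{\em Termination Certificates.}
Almost-sure termination of a probabilistic loop is usually certified by a function of the program state that does not increase in expectation. A ranking supermartingale~\cite{BG05,CS13} must decrease by a fixed amount in expectation, which forces the termination time $T$ to have a finite mean. Huang, Fu and Chatterjee~\cite{HFC18} (see also~\cite{CF17}) ask instead for a \emph{lower bound on conditional absolute difference} (LBCAD). Their \emph{supermartingale maps} apply to loops with infinite mean termination time, such as the symmetric random walk. They show that a map gives $\PP(T\ge k)=\mathcal O(k^{-1/6})$, and that a difference-bounded map gives $\PP(T\ge k)=\mathcal O(k^{-1/2})$.

\smallskip\noindent{\em The Existence Problem.}
The same paper introduces \emph{incremental loops}, which add an independent random vector to the valuation in each iteration, and treats them by a separate method. We ask how the two notions are related: how fast must an incremental loop terminate to be sure of having a supermartingale map? For mean-zero increments, the symmetric walk suggests that beating $k^{-1/2}$ by a power of $k$ should be enough. For bounded increments, we show that this is true in the plane and false in every higher dimension.

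\smallskip\noindent{\em Previous Results.}
Two completeness results bear on the question.
\begin{compactitem}
\item \emph{Finite mean.} If $T$ has a finite mean from every state, then this mean is a ranking supermartingale~\cite{Foster53,BG05}, and it yields a supermartingale map. We know of no weaker condition on $T$ that has been shown to yield one.
\item \emph{Non-uniform progress.} The rule of McIver, Morgan, Kaminski and Katoen~\cite{MMKK18} lets the guaranteed progress shrink as the supermartingale grows. Majumdar and Sathiyanarayana~\cite{MS25} proved it complete for finitely branching programs. That rule therefore implies no rate of termination, and its certificates need not satisfy LBCAD.
\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
We consider incremental loops whose increment has finite support and spans $d\ge2$ dimensions. The guard may be any set of valuations.
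\begin{compactitem}
\item \emph{Existence.} For mean-zero increments and any $\alpha>1-1/d$, finiteness of $\EE(T^\alpha)$ from every state implies that a supermartingale map exists. The map is at most $1+C\,\EE(T^\alpha)$, with $C$ independent of the guard (Theorem~\ref{thm:exist}).
\item \emph{Optimality.} For every mean-zero increment there is a guard that has no map, although $\PP(T\ge k)=\mathcal O(k^{-(1-1/d)}\log^3k)$ from every state (Theorem~\ref{thm:sharp}). History-dependent LBCAD supermartingales fail on it too.
\item \emph{Extensions.} For mean-zero increments and $d\ge3$, no single moment guarantees a difference-bounded map (Theorem~\ref{thm:db}). For increments with non-zero mean, no moment of order below $1$ guarantees a map (Theorem~\ref{thm:drift}).
\end{compactitem}

\smallskip\noindent{\em Recent Related Work.}
Our starting point is that, after normalization, there is a least candidate for a map. It solves a discrete version of the equation $\min(-\Delta u,|Du|-1)=0$. Equations of this type, and the games behind them, were studied by Chang-Lara and Pimentel~\cite{CLP}. We need a bound by exit-time moments that is uniform over all domains, and Lemma~\ref{lem:mass} is the estimate that makes it possible. Section~\ref{sec:related} lists the ideas that we borrow.

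\section{Preliminaries}

\subsection{Incremental Loops and Supermartingale Maps}

\noindent{\bf Incremental Loops.}
A loop $\textbf{while}~\phi~\textbf{do}~Q~\textbf{od}$ over integer variables is \emph{incremental}~\cite{HFC18} if $Q$ is a sequence of assignments $x:=x+\sum_ic_ir_i$, where the $r_i$ are sampled afresh in each iteration. An iteration thus adds to the valuation a random vector with a fixed law $p$. We call $p$ \emph{centred} if its mean is zero. Let $S$ be the support of $p$, let $\Lambda$ be the group generated by $S$, and let the \emph{dimension} $d$ be the rank of $\Lambda$.

\emph{Throughout the paper, $S$ is finite and $d\ge2$.} We write $p_*:=\min_{s\in S}p(s)$.

A run stays in one coset of $\Lambda$, and different cosets do not interact. We therefore take $\Lambda$ as the state space and regard the guard as a set $G\subseteq\Lambda$. In our counterexamples the guard is false on the other cosets. We write $\{X_n\}$ for the unstopped random walk with step law $p$, and $\PP_x,\EE_x$ when it starts at $x$. The number of iterations is $T:=\min\{n\ge0\mid X_n\notin G\}$, which is one less than the termination time in~\cite{HFC18}.

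\begin{example}\label{ex:three}
Let $r_1,r_2,r_3$ be uniform on $\{-1,0,1\}$. The loop
\[
\textbf{while}~\phi(x,y,z)~\textbf{do}~x:=x+r_1;~y:=y+r_2;~z:=z+r_3~\textbf{od}
\]
is centred, with $\Lambda=\Z^3$ and $d=3$.\qed
\end{example}

\noindent{\bf Supermartingale Maps.}
For $h:\Lambda\to\R$ we write
\[
\nabla_sh(x):=h(x+s)-h(x),\qquad |\nabla h|:=\max_{s\in S}|\nabla_sh|,\qquad \LL h:=\sum_{s\in S}p(s)\nabla_sh .
\]
The function $h$ is \emph{harmonic}, \emph{superharmonic} or \emph{subharmonic} where $\LL h=0$, $\LL h\le0$ or $\LL h\ge0$, respectively. The following is \cite[Definition~1]{HFC18}, without condition (D1), which only sets the map to zero at the terminal program counter.

\begin{definition}[Supermartingale Maps]
A function $h:\Lambda\to\R$ is a \emph{supermartingale map} for $G$ if, for some $\delta>0$,
\begin{compactitem}
\item[(D2)] $h\ge\delta$ on $G\cup(G+S)$;
\item[(D3)] $\LL h\le0$ and $\sum_sp(s)|\nabla_sh|\ge\delta$ on $G$.
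\end{compactitem}
It is \emph{difference-bounded} if moreover
\begin{compactitem}
\item[(D4)] $|\nabla h|$ is bounded on $G$, and $h$ is bounded on $(G+S)\setminus G$.
\end{compactitem}
\end{definition}

\subsection{Notation and Random-Walk Estimates}

\noindent{\bf Notation.}
We identify $\Lambda$ linearly with a lattice in $\R^d$. If $p$ is centred, we do this so that its covariance matrix is the identity. Let $b:=\max_{s\in S}|s|$, and for $x\in\R^d$ let $B(x,r):=\{y\in\Lambda\mid|y-x|\le r\}$. A \emph{path} is a sequence of lattice points with steps in $S$. The symbols $D$ and $\Delta$ denote the ordinary derivative and Laplacian. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$ and on the exponents in the statement at hand. We write $A\asymp A'$ for $cA\le A'\le CA$.

\smallskip\noindent{\bf Estimates.}
For centred $p$ we use the following standard facts, which are proved in Appendix~\ref{app:walk}.
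\begin{compactitem}
\item[(W1)] There is a path from any $y$ to any $z$ that has at most $C|y-z|$ steps and stays within distance $C$ of the segment $[y,z]$. For every $q\in\R^d$, some $s\in S$ has $s\cdot q\le-c|q|$. For smooth $\varphi$ we have $|\LL\varphi(y)-\frac12\Delta\varphi(y)|\le C\sup_{|z-y|\le b}|D^3\varphi(z)|$.
\item[(W2)] For $r\ge1$, the exit time $\tau$ from $B(y,r)$ satisfies $\EE_y\tau\ge r^2/d$ and $\PP_y(\tau\ge k)\le Ce^{-ck/r^2}$.
\item[(W3)] If $r\ge\max(1,|y-z|)$, then the walk from $y$ visits $z$ within $Cr^2$ steps with probability at least $cr^{2-d}/\log(2r)$.
\item[(W4)] There is a function $g$ with $\LL g=-\one_{\{0\}}$, $|\nabla g|(x)\le C(1+|x|)^{1-d}$ and $|\nabla_s\nabla_{s'}g(x)|\le C(1+|x|)^{-d}$ for $s,s'\in S$. If $d\ge3$, then also $g(x)\asymp(1+|x|)^{2-d}$ and $g(0)\ge1$.
\item[(W5)] If $r$ is large and $v$ is harmonic on $B(y,r)$, then $|\nabla v|(y)\le Cr^{-1}\max_{B(y,r)}|v|$.
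\end{compactitem}

\section{Existence of Supermartingale Maps}\label{sec:exist}

We first reduce the existence problem to the finiteness of one function, and then bound this function by moments of $T$. For $h:\Lambda\to[0,\infty]$ define $\TT h:=0$ outside $G$ and
\[
\TT h(x):=\max\Big\{\sum_{s\in S}p(s)h(x+s),\ \ 1+\min_{s\in S}h(x+s)\Big\}\qquad(x\in G).
\]
The operator $\TT$ is monotone and, since $S$ is finite, commutes with increasing limits. Hence $h_G:=\sup_n\TT^n0$ satisfies $\TT h_G=h_G$, and $h_G\le h$ whenever $\TT h\le h$.

Informally, $h_G$ is the value of a game. In each iteration, a player either lets the loop sample its increment, or sells the choice of the increment to an opponent for one unit. She collects these payments until the guard fails.

\begin{definition}[Taut Functions]
A function $h:\Lambda\to\R$ is \emph{taut} on a set $A$ if it is superharmonic on $A$, and harmonic at every $x\in A$ with $|\nabla h|(x)>1$.
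\end{definition}

Note that a taut function satisfies $0\le-\LL h\le1$ on $A$.

\begin{proposition}[The Least Map]\label{prop:least}
Whether or not $p$ is centred, the following hold.
\begin{compactenum}
\item Every supermartingale map $h$ satisfies $h\ge\frac\delta2h_G$ on $G$. If $h_G$ is finite everywhere, then $1+h_G$ is a supermartingale map and $p_*h_G$ is taut on $G$.
\item The function $h_G$ is non-decreasing in $G$, and $h_G=\sup_Nh_{G\cap B(0,N)}$.
\item For all $x$, we have $\dist(x,\Lambda\setminus G)/b\le h_G(x)\le\EE_xT$.
\end{compactenum}
\end{proposition}

\begin{proof}
Let $h$ be a map, and reset it to zero outside $G\cup(G+S)$. By (D3), the negative part of $\nabla_sh(x)$ has mean at least $\delta/2$ for $x\in G$. So some step lowers $h$ by at least $\delta/2$, and $\TT(2h/\delta)\le2h/\delta$.

If $h_G$ is finite, then $\TT h_G=h_G$ shows that $1+h_G$ is a map with $\delta=p_*$. Where $\LL h_G<0$ in $G$, we have $\min_s\nabla_sh_G=-1$. Then $p(s)\nabla_sh_G\le1$ for each $s$, so $|\nabla h_G|\le1/p_*$. This proves the first item.

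The second holds because $\TT$ is monotone in $G$, and $\TT^n0(x)$ depends only on $G\cap B(x,nb)$. For the third, each minimizing step lowers $h_G$ by at least $1$ until $G$ is left, and $u(x):=\EE_xT$ satisfies $\TT u\le u$.\qed
\end{proof}

\begin{remark}[History Does Not Help]\label{rem:history}
Let the walk be adapted to a filtration $\{\mathcal F_n\}$, with $X_{n+1}-X_n$ independent of $\mathcal F_n$. Let $\{Y_n\}$ be a non-negative supermartingale with $\EE(|Y_{n+1}-Y_n|\mid\mathcal F_n)\ge\delta$ on $\{T>n\}$. On this event $\EE((Y_n-Y_{n+1})^+\mid\mathcal F_n)\ge\delta/2$, so $Y_n$ exceeds every $\mathcal F_n$-measurable lower bound for $Y_{n+1}$ by at least $\delta/2$. Induction on $k$ gives $Y_n\ge\frac\delta2\TT^k0(X_{n\wedge T})$ a.s.\ for all $n$. Hence $Y_0\ge\frac\delta2h_G(X_0)$, and no such process exists from a state where $h_G$ is infinite.\qed
\end{remark}

For the rest of this section $p$ is centred. The next lemma is our main estimate. It says that a taut function loses little more in a ball than it would by losing one unit at each point of a hypersurface. It is essential that the slope enters only with an arbitrarily small power.

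\begin{lemma}[Loss in a Ball]\label{lem:mass}
Let $0<\eps<1$, $x\in\R^d$ and $r,\lambda\ge1$. If $h$ is taut on $B(x,4r)$ and $|\nabla h|\le\lambda$ there, then
\[
\sum_{y\in B(x,r)}-\LL h(y)\le C\,r^{d-1}(r\lambda)^\eps .
\]
\end{lemma}

\noindent{\em Key Proof Ideas.}
Suppose that the best constant for radii up to $n$ tends to infinity, and take nearly extremal examples. After rescaling they converge to a harmonic function $u$. Extremality bounds the loss in all smaller balls, and this forces the discrete gradients to converge uniformly. By tautness, the loss then concentrates near the critical points of $u$. Unless $u$ is constant, these form a set of dimension at most $d-1$. Covering it by small balls halves the constant, which is a contradiction. The full proof is in Appendix~\ref{app:exist}.\qed

\smallskip
For $G\ne\Lambda$, let $r(y):=\max\{1,\dist(y,\Lambda\setminus G)\}$.

\begin{proposition}[Cost of a Run]\label{prop:run}
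Let $0<\gamma<1$. For every finite $G$ and every $x$,
\[
h_G(x)\le C\,\EE_x\sum_{n<T}(n+1)^\gamma\,r(X_n)^{\gamma-1}.
\]
\end{proposition}

\noindent{\em Key Proof Ideas.}
We cut the run into blocks, where a block starting at $y$ ends when the walk has moved by $r(y)/10$. It lasts about $r(y)^2$ steps, but by Lemma~\ref{lem:mass} the expected loss of $h_G$ in it is at most $Cr(y)^{1+d\eps}h_G(y)^\eps$. H\"older's inequality removes the factor $h_G(y)^\eps$. The full proof is in Appendix~\ref{app:exist}.\qed

\smallskip
It remains to bound the time that a run spends close to the complement of $G$.

\begin{definition}[Exit Order]
A guard $G\ne\Lambda$ has \emph{exit order} $K\ge2$ if there is $c_G>0$ such that $\PP_y(T\le r(y)^2/c_G)\ge c_G\,r(y)^{2-K}$ for all $y\in G$.
\end{definition}

\begin{theorem}[Existence]\label{thm:exist}
Let $p$ be centred, with finite support and dimension $d\ge2$, and let $\alpha>1-1/d$. There is a constant $C$, depending only on $p$ and $\alpha$, such that
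\[
h_G(x)\le C\,\EE_x(T^\alpha)\qquad\text{for every guard $G$ and every $x$.}
\]
In particular, if $\EE_x(T^\alpha)<\infty$ for all $x$, then $G$ has a supermartingale map. If $G$ has exit order $K$, the same holds for every $\alpha>1-1/K$, with $C$ depending also on $K$ and $c_G$.
\end{theorem}

\begin{proof}
The case $G=\Lambda$ is trivial. By (W3), every other guard has exit order $K$ for each $K>d$, with $c_G$ independent of $G$. So it suffices to prove the last assertion.

We first reduce to finite guards. Let $y\in G':=G\cap B(0,N)$, and let $z$ be a nearest lattice point outside $G'$. If $z\notin G$, the exit estimate at $y$ is inherited from $G$. Otherwise $|z|>N$, and the half-space $\{w\mid w\cdot z\ge|z|^2\}$ misses $G'$. By the central limit theorem, the walk enters it within $C\max(1,|y-z|)^2$ steps with probability at least $1/4$. Thus $G'$ has exit order $K$ uniformly in $N$. As shrinking the guard can only decrease $T$, Proposition~\ref{prop:least}(2) lets us assume that $G$ is finite.

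Let $t\ge1$. Whenever $r(X_n)\le t$, the loop stops within $t^2/c_G$ further steps with probability at least $c_Gt^{2-K}$. By repeated trials, from any starting point,
\[
\EE\,\#\{n<T\mid r(X_n)\le t\}\le Ct^K .
\]
Choose $\gamma\in(0,1)$ with $\gamma+1-(1-\gamma)/K\le\alpha$, and let $M$ and $t$ range over $1,2,4,\dots$. By the Markov property at time $M-1$, the terms with $M\le n+1<2M$ in Proposition~\ref{prop:run} contribute at most
\begin{align*}
CM^\gamma\,\PP_x(T\ge M)\sum_tt^{\gamma-1}\min(M,t^K)
&\le CM^{\gamma+1-(1-\gamma)/K}\,\PP_x(T\ge M)\\
&\le CM^\alpha\,\PP_x(T\ge M).
\end{align*}
The sum over $M$ is at most $C\,\EE_x(T^\alpha)$.\qed
\end{proof}

\section{Optimality of the Threshold}\label{sec:sharp}

In this section $p$ is centred. Lower bounds for $h_G$ come from a comparison principle.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\psi:\Lambda\to\R$ be such that $\{\psi>0\}$ is a finite subset of $G$. Suppose that each point $y$ of this set satisfies $\LL\psi(y)\ge0$ or $|\nabla\psi|(y)<1$. Then $\psi\le h_G$.
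\end{lemma}

\begin{proof}
Otherwise $\psi-h_G$ has a positive maximum, attained on a finite subset of $\{\psi>0\}$. At a maximizer $y$, some step lowers $h_G$ by at least $1$, and hence lowers $\psi$ by at least $1$. So $\LL\psi(y)\ge0\ge\LL h_G(y)$, and all points $y+s$ with $s\in S$ are maximizers too. This is impossible for a finite set.\qed
\end{proof}

\noindent{\em The Construction.}
Suppose that $d\ge3$ and the guard fails only at isolated points, or \emph{holes}, spaced $\ell$ apart. The walk finds a hole in about $\ell^d$ steps. In the game, the player can sell about $\ell^{d-1}$ steps, if she stops selling whenever a hole is near. This is the source of the exponent. To obtain a single guard with $h_G=\infty$, we let $\ell$ grow with the distance from the origin. We also gather the holes in small clouds, so that the opponent cannot steer the run back to a cheaper region.

Fix a small rational $\kappa>0$, and then a large integer $j_0$ depending on $\kappa$. Put
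\[
\beta:=2-2/d,\qquad\theta:=\kappa^{4-6/d},\qquad R_j:=2^j,\qquad\rho_j:=\kappa^4R_j,\qquad\ell_j:=\rho_j^{2/d}.
\]
For $j\ge j_0$, let $A_j$ be a maximal $\theta R_j$-separated subset of $\{x\in\Lambda\mid1.3R_j\le|x|\le1.7R_j\}$. The \emph{layer} $E_j$ is the union over $a\in A_j$ of the following \emph{clouds}:
\begin{compactitem}
\item if $d=2$, the ball $B(a,\theta R_j/4)$;
\item if $d\ge3$, a maximal $\ell_j$-separated subset of $B(a,\rho_j)$.
\end{compactitem}
For $J\subseteq\{j_0,j_0+1,\dots\}$ let $G_J:=\Lambda\setminus\bigcup_{j\in J}E_j$, and let $G_*$ be the guard from which all layers are removed. Let $\sigma_j:=\min\{n\mid|X_n|>R_j\}$ and $\Sigma_j:=B(0,R_j+b)\setminus B(0,R_j)$.

\begin{proposition}[Layers]\label{prop:layers}
If $\kappa$ is small enough and $j_0$ is large enough, the following hold.
\begin{compactenum}
\item For every $J$, each $y\in G_J$ is reached from $0$ by a path in $G_J$ with at most $C(1+|y|)$ steps.
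\item For $j\ge j_0$, the walk from a point of $\Sigma_j$ avoids $E_j$ up to time $\sigma_{j+1}$ with probability at most $e^{-c/\kappa}$, where $c$ does not depend on $\kappa$.
\item There is $c_\kappa>0$ such that $h_{G_*}\ge c_\kappa R_k^\beta$ on $\Sigma_k$ for all $k>j_0$.
\end{compactenum}
\end{proposition}

\noindent{\em Key Proof Ideas.}
The second item follows by optional stopping for a sum of translates of $g$. For the third, we flatten the subharmonic function $-|x|^{-1/2}$ on every cloud. We then subtract a truncated copy of $g$ at every hole. The truncation destroys subharmonicity only where the slope is $\mathcal O(\ell_j^{1-d})$, so Lemma~\ref{lem:compare} applies after rescaling. The full proof is in Appendix~\ref{app:sharp}.\qed

\begin{theorem}[Optimality]\label{thm:sharp}
Let $p$ be centred, with finite support and dimension $d\ge2$. There is a guard $G$ with $h_G(0)=\infty$, and hence with no supermartingale map, such that for every $x$,
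\[
\PP_x(T\ge k)=\mathcal O\big(k^{-(1-1/d)}\log^3k\big).
\]
In particular, $\EE_x(T^\alpha)<\infty$ for all $x$ and all $0<\alpha<1-1/d$. If $p$ takes rational values, then $G$ can be chosen decidable.
\end{theorem}

\begin{proof}
Fix $\kappa$ with $e^{-c/\kappa}\le1/4$; constants may now depend on $\kappa$. We take $G=G_J$ and choose $J$ inductively. The probability $q_j:=\PP_0(\sigma_j<T)$ depends only on the elements of $J$ below $j$. We put $j$ into $J$ if and only if $q_j>jR_j^{-\beta}$.

If $j\in J$, then $q_{j+1}\le q_j/4$. Otherwise $q_{j+1}\le jR_j^{-\beta}$. Since $2^\beta\le4$, induction gives $q_j\le CjR_j^{-\beta}$. By (W2),
\begin{equation}\label{eq:tail}
\PP_0(T\ge k)\le q_j+\PP_0(\sigma_j\ge k)\le q_j+Ce^{-ck/R_j^2}.
\end{equation}
Taking $R_j\asymp\sqrt k/\log k$ gives the tail bound for $x=0$. It extends to every $x\in G$, because the run from $0$ visits $x$ with positive probability by Proposition~\ref{prop:layers}(1).

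Next we show that $J$ is infinite. Otherwise some ball contains $\Lambda\setminus G$, and by (W1) we may enlarge it so that $|x|^{1/2}$ is subharmonic outside it. The run from $0$ reaches a fixed point outside this ball with positive probability. Optional stopping from that point gives $q_j\ge c'R_j^{-1/2}$ for some $c'>0$ and all large $j$. As $\beta\ge1$, all large $j$ then belong to $J$, a contradiction.

Suppose that $h_G(0)<\infty$. Then $h_G(X_{n\wedge T})$ is a non-negative supermartingale under $\PP_0$. Since $h_G\ge h_{G_*}$, every $j\in J$ with $j>j_0$ gives
\[
h_G(0)\ge q_j\min_{\Sigma_j}h_G\ge c_\kappa\,q_jR_j^\beta>c_\kappa\,j .
\]
This is impossible, so $h_G(0)=\infty$.

If $p$ is rational, all distances and thresholds in the construction are algebraic. The separated sets can be chosen greedily, and each $q_j$ is obtained from a finite rational linear system. Hence $G$ is decidable.\qed
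\end{proof}

\begin{example}
The loop of Example~\ref{ex:three} has a supermartingale map for every guard that gives the tail bound $\mathcal O(k^{-0.67})$ from all states. For a suitable decidable guard it has the tail bound $\mathcal O(k^{-0.66})$ from all states and no map.\qed
\end{example}

\section{Extensions}

\noindent{\em Difference-Boundedness.}
The same layers show that condition (D4) excludes even rapidly terminating loops.

\begin{theorem}\label{thm:db}
Let $p$ be centred, with finite support and dimension $d\ge3$. For every $\alpha>0$ there is a guard that has no difference-bounded supermartingale map, although $\EE_x(T^\alpha)<\infty$ for all $x$.
\end{theorem}

\begin{proof}
Take $G_*$, with $\kappa$ so small that $e^{-c/\kappa}\le2^{-2\alpha-1}$. Then $q_j=\mathcal O(R_j^{-2\alpha-1})$, and the moment bound follows from~(\ref{eq:tail}) as before. By Proposition~\ref{prop:layers}(1), a difference-bounded map would be $\mathcal O(R_k)$ on $\Sigma_k$. This contradicts Propositions~\ref{prop:least}(1) and~\ref{prop:layers}(3), because $\beta>1$.\qed
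\end{proof}

\noindent{\em Non-Zero Mean.}
Without centring, the classical order $1$ cannot be lowered.

\begin{theorem}\label{thm:drift}
Let $p$ have finite support, dimension $d\ge2$ and mean $\mu\ne0$. There is a guard with no supermartingale map such that $\PP_x(T\ge k)=\mathcal O(k^{-1}\log k)$ for every $x$.
\end{theorem}

\begin{proof}
Choose $s_0\in S$ with $\mu\cdot s_0>0$. For $j\ge j_0$, redefine
\[
E_j:=\{x\in\Lambda\mid1.25R_j\le\mu\cdot x\le1.75R_j\}\setminus\{s_0,2s_0,3s_0,\dots\}
\]
and $\sigma_j:=\min\{n\mid\mu\cdot X_n>R_j\}$. Once $\mu\cdot X_n$ first exceeds $1.5R_j$, the walk can avoid $E_j$ only if its next $\lfloor cR_j\rfloor$ steps are parallel to $s_0$. Since $d\ge2$, this has probability at most $1/4$ if $j_0$ is large.

Choose $J$ as in the proof of Theorem~\ref{thm:sharp}, with $\beta=1$. Again $q_j\le Cj/R_j$. Hoeffding's inequality gives $\PP_0(\sigma_j\ge k)\le e^{-ck}$ for $k\ge CR_j$, and the tail bound at $0$ follows. If $J$ were finite, the run could follow the ray through all layers and then survive forever with positive probability, by the strong law of large numbers. Then $\inf_jq_j>0$, and all large $j$ would lie in $J$. So $J$ is infinite. By Proposition~\ref{prop:least}(3) we have $h_G(X_{\sigma_j})\ge cR_j$, and $h_G(0)=\infty$ follows as before.

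Finally, remove from $G$ the points that the run from $0$ cannot reach. This changes neither $h_G(0)$ nor the law of $T$ under $\PP_0$, and the tail bound now extends to all $x$.\qed
\end{proof}

\section{Applicability of Our Results}

We first record a necessary condition for the existence of a map. It follows from a standard argument (cf.~\cite[Chapter~17]{LPW}).

\begin{remark}[Tail Bound]\label{rem:tail}
Let $h_G$ be finite and $M>0$. Put $\varphi(t):=t(2M-t)$ for $t\le M$ and $\varphi(t):=M^2$ otherwise. For $t<M$,
\[
\varphi(t')\le\varphi(t)+\varphi'(t)(t'-t)-((t-t')^+)^2 .
\]
Hence $\LL(\varphi\circ h_G)\le-p_*$ on $G\cap\{h_G<M\}$, and the run from $x$ leaves this set in expected time at most $2Mh_G(x)/p_*$. It reaches $\{h_G\ge M\}$ with probability at most $h_G(x)/M$. Taking $M=\sqrt k$ gives $\PP_x(T\ge k)\le(1+2/p_*)\,h_G(x)/\sqrt k$.\qed
\end{remark}

For centred loops of dimension two, Theorem~\ref{thm:exist} and Remark~\ref{rem:tail} almost characterize the reach of the method. For every guard and every $\eps>0$,
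\[
\forall x\ \ \EE_x\big(T^{1/2+\eps}\big)<\infty\ \Longrightarrow\ \text{a map exists}\ \Longrightarrow\ \forall x\ \ \PP_x(T\ge k)=\mathcal O(k^{-1/2}).
\]
The same holds in every dimension for guards of exit order $2$. By the central limit theorem, a guard $G\ne\Lambda$ has exit order $2$ if every point outside it is the vertex of an open circular cone of fixed aperture that misses $G$.

\begin{remark}[Limitations]
Theorem~\ref{thm:exist} asserts existence only, and the map need not fit a linear or polynomial template. Our counterexamples use general guards, so we do not claim that $1-1/d$ is optimal among polynomial guards. Unbounded increments and non-determinism are not treated.\qed
\end{remark}

\section{Related Works}\label{sec:related}

\noindent{\em Completeness of Certificates.}
Converse theorems for Lyapunov functions go back to Foster~\cite{Foster53} and to Mertens, Samuel-Cahn and Zamir~\cite{MSZ78}. The latter underlies the complete termination rules of~\cite{MS25}, which are used in turn for $\omega$-regular properties in~\cite{AGIR26}. These rules do not require a uniform lower bound on the change of the supermartingale. Criteria for passage-time moments~\cite{AIM96} derive moments from a given function, whereas Theorem~\ref{thm:exist} derives a function from a moment. For random-walk loops with a single linear inequality as guard, termination is decided in~\cite{GGH19}.

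\smallskip\noindent{\em Games and Degenerate Equations.}
The operator $\TT$ is a lattice analogue of the gradient-constraint problems in~\cite{CLP}. Games in which a turn can be sold also appear in~\cite{JPR}. Imbert and Silvestre~\cite{IS16} proved H\"older and Harnack estimates for equations that hold only where the gradient is large, and tautness is a discrete condition of this kind. In Step~1 of the proof of Lemma~\ref{lem:mass}, the perturbation of the test function is adapted from \cite[Lemma~6]{IS13}. The combination of compactness and covering is in the spirit of measure estimates for singular sets of elliptic equations~\cite{HHL98}. That a sparse cloud of small holes can absorb a diffusion like a solid obstacle is the classical ``crushed ice'' effect~\cite{RT75}.

\section{Conclusion}

For incremental loops with finitely supported increments of dimension $d\ge2$ and arbitrary guards, we determined the critical order of the moment that guarantees a supermartingale map. It is $1-1/d$ for centred increments and $1$ otherwise. Thus the method of~\cite{HFC18} is nearly complete for the tail bound $k^{-1/2}$ on centred planar loops, and loses this property from dimension three on. It remains open whether a finite moment of order exactly $1-1/d$ suffices, and what the threshold is for polynomial guards.

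\clearpage
\appendix

\section{Properties of the Random Walk}\label{app:walk}

We write $\LL^*$ for the operator of the reversed law $s\mapsto p(-s)$, which is the adjoint of $\LL$. We use the product rule
\begin{equation}\label{eq:product}
\LL(uv)=u\LL v+v\LL u+\sum_sp(s)\nabla_su\,\nabla_sv
\end{equation}
and its analogue for $\LL^*$.

\smallskip\noindent{\bf (W1).}
A combination of the elements of $S$ with strictly positive real coefficients vanishes. As these are lattice vectors, so does a combination with strictly positive integer coefficients. Hence every lattice vector is a sum of elements of $S$. Place lattice points at bounded distances along the segment and join consecutive ones. The second claim follows by compactness, since $s\cdot q$ has mean $0$ and variance $|q|^2$. The third is Taylor's formula.

\smallskip\noindent{\bf (W2).}
The first bound holds because $|X_n-y|^2-dn$ is a martingale. By the central limit theorem, the walk leaves the ball within $Cr^2$ steps with probability at least $1/2$ from any starting point. This gives the second.

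\smallskip\noindent{\bf (W3).}
Consider the lazy walk, which stays put with probability $1/2$, and let $\tilde p_n$ be its $n$-step law. By the local central limit theorem~\cite[Section~7]{Spitzer}, $n^{d/2}\tilde p_n(x)-c_0e^{-|x|^2/n}\to0$ uniformly in $x$, for some $c_0>0$. For $N=\lceil Cr^2\rceil$ with $C$ large, the lazy walk therefore visits $z$ by time $N$ with probability at least
\[
\frac{\sum_{n\le N}\tilde p_n(z-y)}{\sum_{n\le N}\tilde p_n(0)}\ge\frac{c\,r^{2-d}}{\log(2r)} .
\]
The original walk visits the same points no later.

\smallskip\noindent{\bf (W4).}
For this item identify $\Lambda$ with $\Z^d$. Let $\hat p(\omega):=\sum_sp(s)e^{is\cdot\omega}$, and integrate over $[-\pi,\pi]^d$ with normalized measure. Put $g(x):=\int e^{ix\cdot\omega}/(1-\hat p(\omega))$ if $d\ge3$, and replace the numerator by $e^{ix\cdot\omega}-1$ if $d=2$. Since $S$ generates the lattice and $p$ is centred, $\mathrm{Re}(1-\hat p)\ge c|\omega|^2$ and $|D\hat p|\le C|\omega|$. So the integral converges, and $\LL g=-\one_{\{0\}}$.

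Let $k\in\{0,1,2\}$ with $d+k>2$. A $k$-fold difference of $g$ has the form $\int e^{ix\cdot\omega}m(\omega)$, where $|D^jm|\le C_j|\omega|^{k-2-j}$. Split $m$ smoothly on the torus into pieces supported where $|\omega|\asymp t$, for $t=1,\frac12,\frac14,\dots$. Integrating by parts $d+1$ times bounds the contribution of a piece by $Ct^{d+k-2}(1+t|x|)^{-d-1}$. These bounds sum to at most $C(1+|x|)^{2-d-k}$.

For $d\ge3$, Abel summation gives $g(x)=\sum_n\PP_x(X_n=0)=\frac12\sum_n\tilde p_n(-x)$. So $g(0)\ge1$, and the lower bound on $g$ follows from the local central limit theorem.

\smallskip\noindent{\bf (W5).}
Let $k(z):=g(y+s-z)-g(y-z)$, so that $\LL^*k=\one_{\{y\}}-\one_{\{y+s\}}$. Let $\zeta$ be a smooth cutoff at scale $r$, equal to $1$ on $B(y,r/4)$ and to $0$ outside $B(y,r/2)$. By~(\ref{eq:product}) and (W4), $|\LL^*(\zeta k)|\le Cr^{-d-1}$ outside $B(y,r/8)$. Hence
\[
0=\sum\zeta k\,\LL v=\sum v\,\LL^*(\zeta k)=v(y)-v(y+s)+\mathcal O\Big(r^{-1}\max_{B(y,r)}|v|\Big).
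\]

\section{Proofs for the Existence Results}\label{app:exist}

For finitely supported $f$, the potential $g*f:=\sum_zg(\cdot-z)f(z)$ satisfies $\LL(g*f)=-f$. We write $f(A):=\sum_{y\in A}f(y)$.

\begin{lemma}\label{lem:potential}
Let $0<\eps<1$ and $\rho\ge4$, and let $f\ge0$ be supported in $B(y,\rho)$. Suppose that $f(B(z,t))\le Mt^{d-1}(t/\rho)^\eps$ for all $z\in B(y,\rho)$ and $1\le t\le\rho/4$. Then $|\nabla(g*f)|\le CM$ everywhere.
\end{lemma}

\begin{proof}
Let $x\in\Lambda$ and $t\ge1$. The set $B(x,t)\cap B(y,\rho)$ is covered by $C$ balls of radius $\min(t,\rho/4)$ with centres in $B(y,\rho)$. So $f(B(x,t))\le CM\min(t,\rho)^{d-1+\eps}\rho^{-\eps}$. By (W4),
\[
|\nabla(g*f)|(x)\le C\sum_{t=1,2,4,\dots}t^{1-d}f(B(x,t))\le CM ,
\]
since the terms decay geometrically on both sides of $t=\rho$.\qed
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:mass}} (Loss in a Ball).
Call a tuple $(h,x,r,\lambda)$ that satisfies the hypotheses an \emph{instance}. With $f:=-\LL h$, its \emph{ratio} is
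\[
Q:=\frac{f(B(x,r))}{r^{d-1}(r\lambda)^\eps}.
\]
Let $U:=\{\xi\in\R^d\mid|\xi|<3\}$. For $\zeta\in C_c^\infty(U)$ put $\zeta_r(y):=\zeta((y-x)/r)$. Let $a$ be the value of $h$ at a lattice point nearest to $x$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum\zeta_rf=-\sum(h-a)\,\LL^*\zeta_r .
\end{equation}
For large $r$, (W1) gives $|\LL^*\zeta_r|=\mathcal O(r^{-2})$, and $|h-a|\le Cr\lambda$ on $B(x,3.5r)$. Taking $\zeta\ge0$ equal to $1$ on the unit ball, and using also $0\le f\le1$, we obtain for every instance
\begin{equation}\label{eq:trivial}
f(B(x,r))\le Cr^{d-1}\min(r,\lambda).
\end{equation}
In particular, the supremum of $Q$ over instances with $r\le n$ is finite for each $n$.

Suppose that the lemma fails. For each $n$, choose an instance $(h_n,x_n,r_n,\lambda_n)$ with $r_n\le n$ whose ratio $Q_n$ is at least half of this supremum. Then $Q_n\to\infty$, and
\begin{equation}\label{eq:extremal}
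\text{every instance of radius at most $r_n$ has ratio at most $2Q_n$.}
\end{equation}
By~(\ref{eq:trivial}), $r_n\to\infty$ and $\lambda_n\to\infty$. Put $f_n:=-\LL h_n$ and $F_n:=f_n(B(x_n,r_n))$, which is positive for large $n$. On the grid $(\Lambda-x_n)/r_n$ define
\[
u_n(\xi):=\frac{h_n(x_n+r_n\xi)-a_n}{r_n\lambda_n}.
\]
These functions are uniformly bounded and uniformly Lipschitz on $\overline U$. Along a subsequence they converge uniformly to a continuous function $u$.

\smallskip\noindent{\em Step 1: $\Delta u=0$ in $U$.}
By~(\ref{eq:parts}) and (W1), there is $c_\Lambda>0$ such that
\begin{equation}\label{eq:weak}
\frac1{r_n^{d-1}\lambda_n}\sum\zeta_{r_n}f_n\longrightarrow-c_\Lambda\int u\,\Delta\zeta\qquad(\zeta\in C_c^\infty(U)).
\end{equation}
As $f_n\ge0$, the function $u$ is superharmonic in the classical sense. Suppose that it is not subharmonic. Then there are a quadratic polynomial $\varphi$ with $\Delta\varphi<0$ and a closed ball $V\subset U$ such that $u-\varphi$ is strictly larger at the centre of $V$ than anywhere on $\partial V$. Choose a coordinate $i$ with $\partial_i^2\varphi<0$. For a small fixed $t>0$, the same strict inequality holds for $u-\varphi+t|\partial_i\varphi|$.

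Let $\xi_n$ maximize $u_n-\varphi+t|\partial_i\varphi|$ over the grid points of $V$. For large $n$, these points stay a fixed distance away from $\partial V$. Choose $e_n\in\{-1,1\}$ with $e_n\partial_i\varphi(\xi_n)\ge0$, and put $\varphi_n:=\varphi-te_n\partial_i\varphi$. Then $\xi_n$ also maximizes $u_n-\varphi_n$. Moreover $\Delta\varphi_n=\Delta\varphi$, and
\[
e_n\partial_i\varphi_n(\xi_n)=|\partial_i\varphi(\xi_n)|-t\,\partial_i^2\varphi\ge t\,|\partial_i^2\varphi|>0 .
\]
With $y_n:=x_n+r_n\xi_n$, maximality gives
\[
\nabla_sh_n(y_n)\le r_n\lambda_n\big(\varphi_n(\xi_n+s/r_n)-\varphi_n(\xi_n)\big)\qquad(s\in S).
\]
Averaging over $s$ yields $\LL h_n(y_n)\le\lambda_n\Delta\varphi/(2r_n)<0$. By tautness, $|\nabla h_n|(y_n)\le1$. But by (W1), some $s$ makes the right-hand side at most $\lambda_n(-ct|\partial_i^2\varphi|+\mathcal O(1/r_n))$, which tends to $-\infty$. This contradiction proves that $\Delta u=0$. By~(\ref{eq:weak}) it follows that
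\[
m_n:=\frac{F_n}{r_n^{d-1}\lambda_n}\longrightarrow0 .
\]

\noindent{\em Step 2: the gradients converge.}
For $z\in B(x_n,2r_n)$ and $1\le t\le r_n/2$, the tuple $(h_n,z,t,\lambda_n)$ is an instance. By~(\ref{eq:extremal}),
\[
f_n(B(z,t))\le2Q_nt^{d-1}(t\lambda_n)^\eps=2m_n\lambda_n\,t^{d-1}(t/r_n)^\eps .
\]
By Lemma~\ref{lem:potential}, $w_n:=g*(f_n\one_{B(x_n,2r_n)})$ satisfies $|\nabla w_n|\le Cm_n\lambda_n=o(\lambda_n)$.

The function $v_n:=h_n-w_n$ is harmonic on $B(x_n,2r_n)$. So for large $n$, each $\nabla_sv_n/\lambda_n$ is harmonic and bounded by $2$ on $B(x_n,2r_n-b)$. By (W5) and (W1), it is $C/r_n$-Lipschitz on $B(x_n,1.75r_n)$. Along a further subsequence, $\nabla_sh_n(x_n+r_n\xi)/\lambda_n$ therefore converges uniformly for $|\xi|\le1.75$ to a continuous function of $\xi$. Summing along grid lines in direction $s$ identifies the limit:
\begin{equation}\label{eq:grad}
\nabla_sh_n(x_n+r_n\xi)/\lambda_n\longrightarrow s\cdot Du(\xi)\qquad\text{uniformly for }|\xi|\le3/2 .
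\end{equation}

\noindent{\em Step 3: the contradiction.}
Suppose first that $u$ is constant. By~(\ref{eq:grad}),
\[
\lambda_n':=\max\Big\{1,\max_{B(x_n,3r_n/2)}|\nabla h_n|\Big\}=o(\lambda_n).
\]
Cover $B(x_n,r_n)$ by $C$ balls of radius $r_n/8$ with centres in it. Each gives an instance with slope bound $\lambda'_n$. By~(\ref{eq:extremal}), $F_n\le CQ_nr_n^{d-1}(r_n\lambda_n')^\eps=o(F_n)$, which is impossible.

Suppose next that $u$ is not constant. The compact set $Z:=\{\xi\mid|\xi|\le1,\ Du(\xi)=0\}$ lies in the zero set of a non-zero real-analytic function, so it has Hausdorff dimension at most $d-1$. Cover it by finitely many open balls with centres in $Z$ and radii $t_i\le1/2$ such that $\sum_it_i^{d-1+\eps}\le1/4$. On the rest of the closed unit ball, $|Du|$ is bounded away from zero. For large $n$, (\ref{eq:grad}) and $\lambda_n\to\infty$ give $|\nabla h_n|>1$ at the corresponding lattice points, so $f_n$ vanishes there. Applying~(\ref{eq:extremal}) to the covering balls, we get
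\[
F_n\le\sum_i2Q_n(t_ir_n)^{d-1+\eps}\lambda_n^\eps\le F_n/2 .
\]
This is impossible too.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:run}} (Cost of a Run).
Since $G$ is finite, $\EE_xT<\infty$. By Proposition~\ref{prop:least}, $h:=p_*h_G$ is finite and taut on $G$. Also $h\ge p_*$ on $G$, and $h=0$ outside $G$. Choose $\eps\in(0,1)$ so small that $q:=1/(1-\eps)$ satisfies $2\eps q\le\gamma$ and $(1+d\eps)q\le1+\gamma$.

\smallskip\noindent{\em Step 1: one block.}
Let $y\in G$ and $r:=r(y)$. Fix a large constant $r_0$. Let $\tau$ be the exit time from $B(y,r/10)$ if $r\ge r_0$, and let $\tau:=1$ otherwise. In both cases $1\le\tau\le T$, $\EE_y\tau\ge cr^2$, and $r(X_n)\le2r$ for $n<\tau$. Hence
\begin{equation}\label{eq:time}
r^{1+\gamma}\le C\,\EE_y\sum_{n<\tau}r(X_n)^{\gamma-1}.
\end{equation}
We claim that
\begin{equation}\label{eq:block}
h(y)-\EE_yh(X_\tau)\le Cr^{1+d\eps}h(y)^\eps .
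\end{equation}
For $r<r_0$ this holds because the left-hand side is at most $1$.

Let $r\ge r_0$ and $z\in B(y,r/4)$. By (W1), $|\cdot-z|^{1-d}$ is subharmonic outside $B(z,C_0)$ for some constant $C_0\ge b+1$. By optional stopping, the walk from $y$ enters $B(z,C_0)$ before leaving $B(z,r/2)$ with probability at least $(r/4)^{1-d}-(r/2)^{1-d}$. From there it reaches $z$ along a path of bounded length with probability at least $c$. All this happens inside $G$, so $h(y)\ge cr^{1-d}h(z)$. As $h\ge0$, it follows that $|\nabla h|\le\lambda:=Cr^{d-1}h(y)$ on $B(y,r/5)$, where we take $C$ so large that $\lambda\ge1$.

Put $\rho:=r/10$ and $f:=-\one_{B(y,\rho)}\LL h$. By Lemma~\ref{lem:mass}, the hypothesis of Lemma~\ref{lem:potential} holds with $M=C(\rho\lambda)^\eps$. So $w:=g*f$ has $|\nabla w|\le Cr^{d\eps}h(y)^\eps$. Since $h-w$ is harmonic on $B(y,\rho)$, the left-hand side of~(\ref{eq:block}) equals $w(y)-\EE_yw(X_\tau)$. Now~(\ref{eq:block}) follows from (W1).

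\smallskip\noindent{\em Step 2: summing the blocks.}
Let $x\in G$. Put $\tau_0:=0$. If $\tau_j<T$, let $\tau_{j+1}$ be the end of the block that starts at time $\tau_j$, and otherwise let $\tau_{j+1}:=T$. The numbers $H_j:=\EE_xh(X_{\tau_j})$ decrease from $h(x)$ to $0$. Put $Z_j:=\one_{\tau_j<T}\,r(X_{\tau_j})$. By~(\ref{eq:block}) and H\"older's inequality,
\begin{align*}
h(x)&=\sum_j(H_j-H_{j+1})\le C\sum_j\EE_x\big(Z_j^{1+d\eps}\,h(X_{\tau_j})^\eps\big)\\
&\le C\Big(\sum_j\frac{H_j}{(j+1)^2}\Big)^{\eps}\Big(\sum_j(j+1)^{2\eps q}\,\EE_x\big(Z_j^{(1+d\eps)q}\big)\Big)^{1-\eps}.
\end{align*}
The first sum in the last line is at most $2h(x)$. Dividing by $h(x)^\eps$ and raising to the power $q$, we obtain
\[
h(x)\le C\sum_j(j+1)^\gamma\,\EE_x\big(Z_j^{1+\gamma}\big).
\]
Apply~(\ref{eq:time}) at each time $\tau_j<T$. Every time $n$ in the $j$th block satisfies $n\ge j$, so the right-hand side is at most $C\,\EE_x\sum_{n<T}(n+1)^\gamma r(X_n)^{\gamma-1}$.\qed

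\section{Proof of the Layer Estimates}\label{app:sharp}

We prove Proposition~\ref{prop:layers}. Constants without the subscript $\kappa$ do not depend on $\kappa$. We take $j_0$ so large that $\theta R_j$, $\rho_j$ and $\ell_j$ exceed any constant we need, and so does $\rho_j/\ell_j$ if $d\ge3$. When $j$ is fixed, we drop it from $R_j,\rho_j,\ell_j$. For $d\ge3$, both $\rho/(\theta R)$ and $\theta/\kappa$ tend to $0$ with $\kappa$, and
\begin{equation}\label{eq:scales}
\ell^d=\rho^2,\qquad(\theta R)^d=(\kappa R)^2\rho^{d-2}.
\end{equation}

\noindent{\bf Item 1.}
The complement of $G_J$ is a union of lattice balls, of radius zero if $d\ge3$. They are as far from each other and from $0$ as we like. Enlarge their radii by a large constant. If $y$ lies outside the enlarged balls, divert the segment $[0,y]$ along the boundaries of those it meets. This multiplies its length by at most $\pi/2$. By (W1), the resulting curve can be followed within bounded distance by a path in $G_J$.

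If $y\in G_J$ lies in the enlarged ball with centre $a$, choose $s\in S$ with $s\cdot(y-a)\le-c|y-a|$. The points $y-ns$ move away from $a$ and leave the enlarged ball for a bounded $n$, without meeting another one. Go first to $y-ns$, and then take $n$ steps $s$.

\medskip\noindent{\bf Item 2.}
We claim that there are constants $M\ge4$ and $c>0$ with the following property. If $1.4R\le|x|\le1.6R$, then the walk from $x$ hits $E_j$ by the time it leaves $B(x,M\kappa R)$ with probability at least $c$.

For $d=2$ we have $\theta=\kappa$, and $E_j$ contains a ball of radius $\kappa R/4$ whose centre is within $\kappa R$ of $x$. The claim follows from Donsker's invariance principle.

For $d\ge3$, let $F$ be the union of the clouds with centres in $B(x,\kappa R)$. Their number is of order $(\kappa/\theta)^d$, and each has of order $(\rho/\ell)^d=\rho^{d-2}$ points. By~(\ref{eq:scales}), $|F|\asymp(\kappa R)^{d-2}$. The function $u:=g*\one_F$ is harmonic outside $F\subseteq B(x,2\kappa R)$. By (W4), $u(x)\ge c$, and $u\le CM^{2-d}$ outside $B(x,M\kappa R)$. At a point of $F$, summing separately over its own cloud and over the other clouds gives
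\[
u\le C\Big(1+\frac{\rho^2}{\ell^d}+\rho^{d-2}\frac{(\kappa R)^2}{(\theta R)^d}\Big)\le C .
\]
By optional stopping, the probability $P$ in the claim satisfies $c\le CP+CM^{2-d}$. The claim follows for large $M$.

Now start a trial at the first time that $|X_n|$ exceeds $1.4R+2iM\kappa R$, for each integer $0\le i<1/(20M\kappa)$. End it when the walk has moved by more than $M\kappa R$. Each trial ends before the next one starts and before $\sigma_{j+1}$. By the claim and the strong Markov property, all trials avoid $E_j$ with probability at most $e^{-c/\kappa}$.

\medskip\noindent{\bf Item 3.}
For $d=2$ we have $\beta=1$, and the bound follows from Proposition~\ref{prop:least}(3). Let $d\ge3$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. For $z\in\Lambda$ and large $t$, put $W_{z,t}(y):=\chi((y-z)/t)\,g(y-z)$. By (W4) and~(\ref{eq:product}),
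\begin{equation}\label{eq:well}
\begin{aligned}
&\LL W_{z,t}=-\one_{\{z\}}&&\text{on }B(z,t/4),\\
&|\nabla W_{z,t}|\le Ct^{1-d},\quad|\LL W_{z,t}|\le Ct^{-d}\qquad&&\text{elsewhere.}
\end{aligned}
\end{equation}

\noindent{\em Step 1: a subharmonic function that is constant on each cloud.}
By (W1), $\Psi_0(y):=-|y|^{-1/2}$ satisfies $\LL\Psi_0(y)\ge c|y|^{-5/2}$ for $|y|>R_{j_0}$. Define
\[
\Psi_1:=\Psi_0-\sum_{j\ge j_0}\sum_{a\in A_j}m_j\,W_{a,\theta R_j/3},\qquad m_j:=c_1(\theta R_j)^dR_j^{-5/2}.
\]
The supports of the summands are far apart, and those for layer $j$ lie in $\{1.2R_j\le|y|\le1.8R_j\}$. If the constant $c_1>0$ is small, then $\Psi_1$ is subharmonic for $|y|>R_{j_0}$, by~(\ref{eq:well}).

By (W4), there is a constant $N\ge4$ such that $g(y)-g(y')\ge c\rho^{2-d}$ whenever $|y|\le2\rho$ and $|y'|\ge N\rho$. Fix $a\in A_j$. For small $\kappa$, we have $W_{a,\theta R/3}=g(\cdot-a)$ on $B(a,3N\rho)$. The oscillation of $\Psi_0$ on this ball is at most $C\kappa^4R^{-1/2}$, while $m_j\rho^{2-d}=c_1\kappa^2R^{-1/2}$ by~(\ref{eq:scales}). Hence, for small $\kappa$,
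\[
\omega_a:=\max_{B(a,2\rho)}\Psi_1<\Psi_1(y')\qquad\text{whenever }N\rho\le|y'-a|\le3N\rho .
\]
Let $\Psi:=\max(\Psi_1,\omega_a)$ on each ball $B(a,3N\rho_j)$, and $\Psi:=\Psi_1$ elsewhere. This changes $\Psi_1$ only inside the balls $B(a,N\rho_j)$. So $\Psi$ is subharmonic for $|y|>R_{j_0}$. It is negative, it is constant on each $B(a,2\rho_j)$, and it equals $\Psi_0$ on every annulus $0.9R_j<|y|<1.2R_j$.

\smallskip\noindent{\em Step 2: the holes.}
Fix $k>j_0$. Let $\Phi(y):=1+R_{k-1}^{1/2}\Psi(y)$ for $|y|>R_{k-1}$, and $\Phi(y):=0$ otherwise. The first formula is non-positive for $R_{k-1}-b\le|y|\le R_{k-1}$, so $\Phi$ is subharmonic for $|y|>R_{k-1}$. Also $\Phi<1$ everywhere, and $\Phi>1/4$ on $\Sigma_k$. Put
\[
\Phi_1:=\Phi-\sum_{j\ge k-1}\sum_{z\in E_j}W_{z,\ell_j/3}.
\]
Since $g(0)\ge1$, the set $\{\Phi_1>0\}$ is contained in $G_*\setminus B(0,R_{k-1})$. Within distance $\ell_j/3+2b$ of a hole $z\in E_j$, the function $\Phi$ is constant and only the summand $W_{z,\ell_j/3}$ can be non-zero. By~(\ref{eq:well}), every $y$ with $\Phi_1(y)>0$ therefore satisfies
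\begin{equation}\label{eq:alt}
\LL\Phi_1(y)\ge0\qquad\text{or}\qquad|\nabla\Phi_1|(y)\le C\ell_{k-1}^{1-d}.
\end{equation}

\noindent{\em Step 3: truncation.}
For a large integer $i>k$, put
\[
\Phi_2(y):=\Phi_1(y)\cdot\min\{1,(11-10|y|/R_i)^+\}.
\]
Then $\{\Phi_2>0\}$ is a finite subset of $G_*$, and $\Phi_2=\Phi_1$ on $B(0,R_i)$. Near the annulus $R_i-b\le|y|\le1.1R_i$ we have $\Phi_1(y)=1-(R_{k-1}/|y|)^{1/2}$, so $|\nabla\Phi_2|\le C/R_i$ on this annulus. If $R_i\ge\ell_{k-1}^{d-1}$, then~(\ref{eq:alt}) holds for $\Phi_2$ wherever $\Phi_2>0$.

Lemma~\ref{lem:compare} now applies to $\psi:=c\,\ell_{k-1}^{d-1}\Phi_2$ with $c$ small. On $\Sigma_k$ it gives
\[
h_{G_*}\ge\frac c4\,\ell_{k-1}^{d-1}=c_\kappa R_k^{2-2/d},
\]
which completes the proof of Proposition~\ref{prop:layers}.\qed

\end{document}
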